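# On sign patterns with random structure that allow diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign pattern allows diagonalizability if some real matrix with exactly these signs is diagonalizable over $\mathbb C$. Eschenbach and Johnson asked for a characterization of such patterns. We give one that holds with high probability for directed Erdős–Rényi graphs, for all choices of signs simultaneously. The edge probability $p$ is arbitrary, provided that the self-loop probability $q$ is bounded away from $1$ whenever $np<0.4\log n$. With high probability, the only obstruction is a vertex whose unique out-neighbor is a sink, or whose unique in-neighbor is a source. For fixed $q$ and $p=(\log n+\log\log n+c)/(2n)$, the probability of allowing diagonalizability tends to $\exp(-(1-q)^2e^{-c})$. Thus, for fixed $q<1$, suitable weights give diagonalizability at half the density that generic weights need. In the worst case, we show that the problem is complete for the existential theory of the reals, even for strongly connected digraphs with positive signs.

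## 1. Introduction

A linear system splits into independent scalar modes exactly when its state matrix is diagonalizable. In a network, the topology fixes which entries of this matrix are nonzero, and the nature of each interaction often fixes its sign. It is therefore natural to ask how much of the Jordan structure these data determine.

A digraph is *structurally diagonalizable* if almost all choices of edge weights give a diagonalizable matrix. Zhang, Fernando and Darouach [15] characterized this property by matchings. Zhang, Han, Xia and Li [16] then studied it in random digraphs. They showed that its probability tends to $1$ when $np-\log n\to\infty$, bounded it when $np-\log n$ converges, and showed that it tends to $0$ in $\mathcal G(n,c/n)$.

Unlike controllability, diagonalizability can fail for almost all weights and still hold for some. The generic theory therefore does not tell whether a Jordan block is forced by the network. This paper asks when a random network can be made diagonalizable by choosing the strengths of its links, without removing a link or changing a sign.

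**Related work:** The problem of characterizing the sign patterns that allow diagonalizability goes back to Eschenbach and Johnson [6]. Shao and Gao [13] showed that combinatorially symmetric patterns allow it. Feng et al. [7] gave rank conditions and treated patterns of small minimum rank, and Shitov [14] answered one of their questions negatively. These conditions refer to the ranks of unknown realizations. To our knowledge, neither the complexity of the problem nor its threshold in random digraphs has been determined.

Several of our tools have familiar origins. Adding small entries by the implicit function theorem is the idea behind the strong Arnold property [4] and the nilpotent–Jacobian method [5]. Matching the vertices of low degree first is standard in random graphs [2]. Long paths have been cut into pieces to build large minors [8]. Our hardness proof uses a von Staudt-type encoding of arithmetic, as does Mnëv's universality theorem [10].

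**Random graphs:** We use the model $\mathcal G(n,p,q)$ of [16]. On $n$ vertices, each non-loop directed edge is present with probability $p$ and each self-loop with probability $q$, all independently. The case $q=p$ is $\mathcal G(n,p)$.

Our main result, Theorem 4.1, assumes that $q$ is bounded away from $1$ whenever $np<0.4\log n$. This covers $\mathcal G(n,p)$ for every $p=p(n)$. With high probability, either the digraph has an obstruction on two vertices, or *every* choice of signs allows diagonalizability. An exact limit law follows. Near the threshold, a diagonalizable realization must satisfy on the order of $n/\log n$ polynomial equations. We solve them by finding a subnetwork in which the signal from each source to each sink can be adjusted independently, whatever the signs. Theorem 5.1 shows that no efficient criterion exists for all digraphs unless $\mathrm P=\mathrm{NP}$.

## 2. Preliminaries: Digraphs that allow diagonalizability

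Let $G=(V,E)$ be a digraph on $n$ vertices, with self-loops permitted. A *signing* is a map $\sigma:E\to\{\pm1\}$. A *realization* of $(G,\sigma)$ is a real matrix $A$ with $\operatorname{sgn}A_{ij}=\sigma(i,j)$ for $(i,j)\in E$ and $A_{ij}=0$ otherwise.

**Definition 2.1.** A signing *allows diagonalizability* if it has a realization that is diagonalizable over $\mathbb C$.

For example, if $a,b,c\ne0$, then
$$\begin{bmatrix}0&a&e\\0&b&c\\0&0&0\end{bmatrix}$$
is diagonalizable exactly when $ac=be$. With the edge $(1,3)$, its digraph is not structurally diagonalizable, but half of its signings allow diagonalizability. Without that edge, none does.

The bipartite graph $\mathcal B(G)$ has the $n$ rows and $n$ columns as vertices, and joins row $i$ to column $j$ when $(i,j)\in E$. We call its vertices *lines*. Row $i$ and column $i$ are *twins*, and $\bar x$ denotes the twin of $x$. The *lines of* $Z\subseteq V$ are the rows and columns indexed by $Z$. Following [16], a perfect matching of the lines of $Z$ is a *consistent matching* on $Z$. It corresponds to a cover of $Z$ by disjoint cycles.

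Let $v(G)$ be the largest size of such a set $Z$. Principal minors of larger order vanish, so a realization has at most $v(G)$ nonzero eigenvalues, counted with multiplicity. Hence
$$A\text{ diagonalizable}\ \Longrightarrow\ \operatorname{rank}A\le v(G).\tag{2.1}$$

The next lemma is known [3, 7]. We include a short proof.

**Lemma 2.2.** *If a realization $A$ of $(G,\sigma)$ has rank $r$ and a nonsingular principal submatrix of order $r$, then $\sigma$ allows diagonalizability.*

*Proof.* The polynomial $f(d)=\det(I-\operatorname{diag}(d)A)$ has total degree $r$. It has degree at most one in each variable, so it is squarefree. The substitution $d\mapsto td$ is an automorphism of $\mathbb R[t^{\pm1},d]$, and $t$ does not divide $f(td)$. Thus $f(td)$ is squarefree in $\mathbb R[t,d]$, and hence in $\mathbb R(d)[t]$.

Its discriminant and leading coefficient in $t$ are therefore nonzero at some positive vector $d$. The realization $\operatorname{diag}(d)A$ then has $r$ distinct nonzero eigenvalues and a kernel of dimension $n-r$. ∎

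An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

**Lemma 2.3** (Ajtai, Komlós and Szemerédi [1]). *There is a constant $\kappa>0$ such that a random digraph on $m$ vertices, with independent edges of probability at least $2/m$, contains a directed path on $\kappa m$ vertices with probability tending to $1$ as $m\to\infty$.*

## 3. Graph-theoretic criteria for allowing diagonalizability

We give one necessary condition and one sufficient condition. Neither depends on the signs.

**Definition 3.1.** A *dead end* is a pair of lines $(x,z)$ such that $z$ has degree zero and the only neighbor of $x$ is $\bar z$.

In $G$, this is a vertex whose unique out-neighbor has no outgoing edge, or whose unique in-neighbor has no incoming edge. Self-loops count as edges.

**Lemma 3.2** (Necessary condition). *If $G$ has a dead end, no signing allows diagonalizability.*

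*Proof.* If $x$ is row $i$, every realization has $e_i^TA\ne0$ and $e_i^TA^2=0$, so it is not diagonalizable. If $x$ is a column, transpose. ∎

The sufficient condition is phrased in terms of signal flow. A *network* is a loopless digraph whose vertices are divided into *entries* $U$, *exits* $W$ and *nodes*. No arc enters an entry or leaves an exit. Entries and exits are called *terminals*.

Given real arc weights $\omega$, let $F,B,C,K$ be the node-to-node, entry-to-node, node-to-exit and entry-to-exit weight matrices. When $I-F$ is invertible, the *transfer matrix* is
$$Q(\omega)=K+B(I-F)^{-1}C\in\mathbb R^{U\times W}.$$
For an arc from a node $a$ to a node $b$,
$$\frac{\partial Q}{\partial F_{ab}}=\big(B(I-F)^{-1}e_a\big)\big(e_b^T(I-F)^{-1}C\big).\tag{3.1}$$

**Definition 3.3.** A network is *cancelling* if, for every signing of its arcs, there are nonzero weights with these signs at which $Q$ is defined, $Q=0$, and the derivative $dQ$ is surjective.

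Let $M$ be a consistent matching on $Z$. A line of $V\setminus Z$ is *idle* if it has degree zero, or if it has degree one and shares its neighbor with a degree-one line of $Z$. Define a network $\mathcal N(G,M)$ as follows.

- Its nodes are the edges of $M$.
- Its entries are the non-idle rows of $V\setminus Z$, and its exits are the non-idle columns of $V\setminus Z$.
- Each edge $(i,j)\notin M$ that meets no idle line gives an arc. This arc goes from the node or entry containing row $i$ to the node or exit containing column $j$.

**Lemma 3.4** (Sufficient condition). *If $\mathcal N(G,M)$ is cancelling, every signing of $G$ allows diagonalizability.*

*Proof.* Fix a signing. By Lemma 2.2, it suffices to find a realization of rank $|Z|$ whose $Z\times Z$ block is nonsingular.

In any realization, an idle line is zero or proportional to a line of $Z$. Deleting the idle lines therefore preserves the rank. Permuting the columns of $Z$ and multiplying them by $\pm1$ also preserves both required properties. We may thus put the entries of $M$ on the diagonal and give them the value $-1$. The matrix becomes
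$$\begin{bmatrix}F-I&C\\B&K\end{bmatrix},$$
with prescribed signs on the arcs. If $I-F$ is invertible, its rank is $|Z|+\operatorname{rank}Q$. Choose the weights from Definition 3.3. ∎

The next lemma lets us begin with most weights equal to zero.

**Lemma 3.5.** *Fix arc signs $\sigma$ and weights $\omega^0$ such that $\sigma_e\omega^0_e\ge0$ for all $e$ and $Q(\omega^0)=0$. Suppose that the derivative of $Q$ at $\omega^0$ maps the cone*
$$\mathcal C=\{h:\ \sigma_eh_e\ge0\text{ whenever }\omega_e^0=0\}$$
*onto $\mathbb R^{U\times W}$. Then there are nonzero weights with signs $\sigma$ at which $Q=0$ and $dQ$ is surjective.*

*Proof.* Choose $h\in\mathcal C$ with $dQ(h)=-dQ(\sigma)$. Near $\omega^0$, the zero set of $Q$ is a manifold with tangent space $\ker dQ$. It therefore contains a curve $\omega^0+t(\sigma+h)+o(t)$. For small $t>0$, all weights on this curve are nonzero and have the required signs, and $dQ$ remains surjective. ∎

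We now exhibit a family of cancelling networks.

**Lemma 3.6.** *A network is cancelling if it contains the following pairwise disjoint sets of nodes.*

1. *A nonempty set $H$ of at least $4|W|$ nodes, called hubs.*
2. *For each entry $u$, four nodes spanning a complete digraph. Each has arcs to at least $0.9|H|$ hubs, and one of them, $a_u$, receives an arc from $u$.*
3. *For each exit $w$, a node $c_w$ that has an arc to $w$ and receives arcs from at least $0.9|H|$ hubs.*

*Proof.* Fix a signing. A signed complete digraph on three nodes always has a cycle whose signs have positive product (cf. [12]). Indeed, if its three $2$-cycles are negative, then its two $3$-cycles have opposite signs. For each entry $u$, choose a positive cycle $\Gamma_u$ on the three nodes other than $a_u$, and a node $b_u$ on $\Gamma_u$.

Define $\omega^0$, respecting the signs, as follows.

- The arcs $u\to a_u$, $a_u\to b_u$ and $c_w\to w$ have modulus $1$.
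- The weights on $\Gamma_u$ have product $g_u\in\{1/2,2\}$, to be chosen below.
- The arcs from hubs to the nodes $c_w$ have algebraically independent weights.
- All other weights are zero.

Then $\det(I-F)=\prod_u(1-g_u)\ne0$. No path with nonzero weights joins an entry to an exit, so $Q(\omega^0)=0$.

For a hub $h$, put $y_h=e_h^T(I-F)^{-1}C$. Its $w$-coordinate is $\pm F_{hc_w}$. By (3.1), turning on an arc $a_u\to h$ or $b_u\to h$ with its prescribed sign moves $Q$ in the direction
$$\pm e_uy_h\qquad\text{or}\qquad\pm\frac{1}{1-g_u}\,e_uy_h,$$
respectively. The two signs $\pm$ do not depend on $g_u$.

At least $0.8|H|$ hubs receive arcs from both $a_u$ and $b_u$. For each of them, the two scalar coefficients have opposite signs for exactly one of the two values of $g_u$. Choose $g_u$ so that this happens on a set $H_u$ of at least $0.4|H|$ hubs. The convex cone $dQ(\mathcal C)$ then contains both $e_uy_h$ and $-e_uy_h$ for all $h\in H_u$.

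Each $c_w$ receives arcs from at least $0.3|H|\ge|W|$ hubs of $H_u$. We can therefore greedily assign to the exits distinct such hubs. By algebraic independence, the corresponding vectors $y_h$ form a basis of $\mathbb R^W$. This holds for every $u$, so $dQ(\mathcal C)=\mathbb R^{U\times W}$. Apply Lemma 3.5. ∎

The networks of Lemma 3.6 are dense. To find them in a sparse graph, we replace their nodes by paths. A *relay* is a directed path of nodes with a distinguished *center*. The nodes before the center form its *first half*, and those after it form its *second half*.

We say that $\mathcal N$ *contains an expansion* of a network $\mathcal H$ if they have the same terminals, the nodes of $\mathcal H$ are disjoint relays in $\mathcal N$, and every arc of $\mathcal H$ is represented in one of these ways:

- $R\to R'$, by an arc from the second half of $R$ to the first half of $R'$;
- $u\to R$, by a path from the entry $u$ to the first half of $R$;
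- $R\to w$, by a path from the second half of $R$ to the exit $w$.

The interiors of these paths must be disjoint from one another and from the relays.

**Lemma 3.7.** *If $\mathcal N$ contains an expansion of a cancelling network $\mathcal H$, then $\mathcal N$ is cancelling.*

*Proof.* Fix a signing of $\mathcal N$. For each arc of $\mathcal H$, select one arc in its representation and leave that weight variable. Give the other arcs of the expansion weights $\pm1$, according to their signs. Give all remaining arcs weight zero.

The nodes other than the centers span no cycle of the expansion. Eliminating them by a Schur complement therefore changes neither $\det(I-F)$ nor $Q$. The resulting network is $\mathcal H$, and each of its weights is a fixed sign times the corresponding variable weight.

Since $\mathcal H$ is cancelling, we can choose nonzero variable weights with the required signs so that $Q=0$ and the derivative in these variables is surjective. These variables are unrestricted in $\mathcal C$, so Lemma 3.5 applies. ∎

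## 4. Asymptotic analysis of the probability of allowing diagonalizability

Throughout this section, $G$ is sampled from $\mathcal G(n,p,q)$, and
$$\mu=\mu(n)=n^2p\,(1-q)^2e^{-2np}.$$

**Theorem 4.1.** *Fix $\varepsilon>0$. Suppose that, for every $n$, either $q\le1-\varepsilon$ or $np\ge0.4\log n$. Then w.h.p. the following are equivalent:*

1. *some signing of $G$ allows diagonalizability;*
2. *every signing of $G$ allows diagonalizability;*
3. *$G$ has no dead end.*

*If also $n^2p\to\infty$, each of these events has probability $e^{-2\mu}+o(1)$. In particular, for fixed $q\in[0,1]$ and $c\in\mathbb R$, and*
$$p=\frac{\log n+\log\log n+c+o(1)}{2n},$$
*their probabilities tend to $\exp\big(-(1-q)^2e^{-c}\big)$.*

We always have $2\Rightarrow1$, and $1\Rightarrow3$ by Lemma 3.2. It remains to prove $3\Rightarrow2$ w.h.p. and to count dead ends. By passing to subsequences, we may assume that $\mu$ and $n^2p$ have limits in $[0,\infty]$, and that $p$ stays in one of the three ranges below. The following count is proved in Appendix A.

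**Lemma 4.2.** *Let $np\le2\log n$. If $\mu\to\infty$, then w.h.p. $G$ has a dead end. If $np\ge0.4\log n$ and $\mu\to\mu_0<\infty$, the number of dead ends converges in distribution to a Poisson variable with mean $2\mu_0$.*

### 4.1. Analysis of dense graphs

Let $np\ge2\log n$. Then $\mu\to0$, and w.h.p. $G$ has a Hamiltonian cycle [9]. Every signing then has a nonsingular realization, obtained by making the weights outside this cycle small. Lemma 2.2 proves Theorem 4.1 in this range.

### 4.2. Analysis of medium graphs

Let $0.4\log n\le np\le2\log n$. If $\mu\to\infty$, all three statements fail w.h.p. by Lemma 4.2. Otherwise, Theorem 4.1 follows from that lemma and the next result.

**Proposition 4.3.** *If $0.4\log n\le np\le2\log n$ and $\mu=O(1)$, then w.h.p. either $G$ has a dead end or it has a consistent matching $M$ for which $\mathcal N(G,M)$ is cancelling.*

Generate the non-loop edges as $G_0\cup G'\cup G''$. Here the three random digraphs are independent, with edge probabilities $p_0$, $8/n$ and $8/n$, where
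$$1-p=(1-p_0)(1-8/n)^2.$$
Thus $p-16/n\le p_0\le p$. Put $d=\lceil10^{-3}\log n\rceil$. A line is *low* if its degree in $\mathcal B(G_0)$ is less than $2d$, and *high* otherwise.

Expose $G_0$, the self-loops, and the edges of $G'$ and $G''$ that meet low lines. Call the resulting digraph $G_1$. The edges of $G'$ and $G''$ between high lines remain unexposed.

A *cherry* is a pair of degree-one lines with a common neighbor. Lines of degree at most one are low, so $G$ and $G_1$ have the same lines of degree zero, cherries and dead ends. Distances and balls below are taken in $\mathcal B(G_1)$ with every pair of twins joined by an edge.

**Lemma 4.4.** *Under the assumptions of Proposition 4.3, the following hold w.h.p.*

- **(P1)** *Every ball of radius $30$ contains at most two low lines. If its center is low, it contains no cycle.*
- **(P2)** *There are at most $n^{0.7}$ low lines. The number of cherries plus the number of lines of degree zero is at most $\sqrt n/(\log n)^{1/4}$.*
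- **(P3)** *Every subgraph of $\mathcal B(G_0)$ with equally many rows and columns and minimum degree at least $d$ has a perfect matching.*

The proof is in Appendix B.

*Proof of Proposition 4.3.* Condition on the exposed edges. Assume that (P1)–(P3) hold and that there is no dead end. Steps 1 and 2 use only the exposed edges.

**Step 1: The consistent matching.** By (P1), the cherries are pairwise disjoint. *Mark* every line of degree zero. In each cherry, also mark one line that is not the twin of the common neighbor. Let $Z$ be the set of vertices with no marked line. By (P2), $|V\setminus Z|=o(\sqrt n)$.

The unmarked line of a cherry is a line of $Z$, since otherwise its twin would be a third low line nearby. It follows that the idle lines are exactly the marked lines. In particular, the twin of every terminal is marked.

We first match the low lines of $Z$. Let $x$ be one of them, so that $x$ has positive degree. Suppose that $x$ has a neighbor $y$ that is not a line of $Z$, and let $z\in\{y,\bar y\}$ be marked.

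If $z$ belonged to a cherry, (P1) would force $x$ to be the other line of that cherry. Then $y$ would be the common neighbor and $z=\bar y$, contrary to the marking rule. Hence $z$ has degree zero, and $z=\bar y$. By (P1), $x$ has at most one such neighbor $y$. Since $(x,z)$ is not a dead end, $x$ has another neighbor. Thus every low line of $Z$ has a neighbor among the lines of $Z$.

Choices of such neighbors can conflict only for low lines $x,x'$ of $Z$ that are adjacent or have a common neighbor in $\mathcal B(G_1)$. By (P1), these pairs are disjoint. All neighbors of such a pair are lines of $Z$, because any other neighbor would require a third low line, of degree zero. If $x,x'$ are adjacent, match them together. Otherwise they have distinct neighbors to choose, since they do not form a cherry. We obtain a matching within the lines of $Z$ that covers all its low lines.

Call the still unmatched lines of $Z$ *ordinary*. Every other line is low, is the twin of a low line, or is matched to a low line. By (P1), each line has at most six non-ordinary neighbors. Consequently,
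$$\text{every high line has at least }2d-6>d+1\text{ ordinary neighbors in }\mathcal B(G_0).\tag{4.1}$$
The ordinary lines are high and include equally many rows and columns. By (P3), they have a perfect matching. Its edges will be called *ordinary nodes*; there are $n-o(n)$ of them. The two matchings together form a consistent matching $M$ on $Z$.

**Step 2: Disjoint trees at the terminals.** For each terminal $x$, we choose an ordinary neighbor $y_x$.

Suppose first that $x$ is low. Then $x$ and $\bar x$ are the only low lines within distance $30$ of $x$. The marked line $\bar x$ cannot belong to a cherry, so it has degree zero. Since $x$ is unmarked, it has a neighbor $y_x$. This neighbor is ordinary, and no other terminal lies within distance $12$ of $x$, because either failure would require a third low line.

Suppose next that $x$ is high. Twins of terminals are low, so by (P1) at most one other terminal lies within distance $12$ of $x$. The path of length at most $12$ to it is unique. By (4.1), we can choose $y_x$ outside this path.

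Now grow a tree $T_x$. Start with the edge $xy_x$ and the edge of $M$ at $y_x$. From the other end of that matching edge, take $d$ further ordinary neighbors, together with their matching edges. Repeat this branching once. The resulting walks have length six and do not backtrack. They lie in the acyclic ball around $\bar x$, so they do form a tree.

The trees are pairwise disjoint. Indeed, if $T_x$ and $T_{x'}$ met, their union would contain a path of length at most $12$ from $x$ to $x'$ beginning with $xy_x$.

In $\mathcal N(G,M)$, the tree $T_x$ is directed away from $x$ if $x$ is an entry, and toward $x$ if $x$ is an exit. Its leaves are $d^2$ ordinary nodes.

**Step 3: Relays.** Say that two distinct nodes *clash* if a line of one is the twin of a line of the other. Each node clashes with at most two others. Discard the ordinary nodes that lie in a tree or clash with a node of a tree. There are $O(\sqrt n\,d^2)=o(n)$ of these. Among the remaining ordinary nodes, choose a set $P$ of $\lceil n/4\rceil$ nodes, no two of which clash.

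A possible arc within $P$, or between $P$ and a leaf, corresponds to a non-loop position whose row and column are both high. Different arcs correspond to different positions. Each of $G'$ and $G''$ therefore supplies these arcs independently with probability $8/n$.

By Lemma 2.3, w.h.p. $G'$ supplies a directed path on $\Omega(n)$ nodes of $P$. Put $\ell=\lceil\sqrt n\rceil$. Cut from this path $6k$ disjoint relays, each with $\ell$ nodes in either half, where $k=\Theta(\sqrt n)$. Designate $k$ of them as hubs and $k$ as exit relays. Group the others into $k$ quadruples, and distinguish one relay in each quadruple.

Say that a relay $R$ is *linked to* another relay $R'$ if $G''$ supplies an arc from the second half of $R$ to the first half of $R'$. These events are independent, each with probability
$$1-(1-8/n)^{\ell^2}\ge1-e^{-8}>0.99.$$
By Chernoff's inequality and a union bound, w.h.p. every non-hub relay is linked to at least $0.9k$ hubs and from at least $0.9k$ hubs. A quadruple has all twelve internal links with probability greater than $0.88$. Hence w.h.p. at least $k/2$ quadruples are complete.

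Finally, attach the $o(k)$ terminals one at a time, using the arcs of $G''$ between leaves and $P$.

- For an entry, find an arc from one of its leaves to the first half of the distinguished relay of an unused complete quadruple.
- For an exit, find an arc from the second half of an unused exit relay to one of its leaves.

At each step there are at least $d^2\ell k/3$ unexamined candidate arcs. The failure probability is thus $e^{-\Omega(\log^2n)}$, and w.h.p. every terminal is attached.

We have found in $\mathcal N(G,M)$ an expansion of a network satisfying Lemma 3.6. By Lemma 3.7, $\mathcal N(G,M)$ is cancelling. ∎

**Remark 4.5.** These realizations are usually not generic. Let $np=\alpha\log n$ with $1/2<\alpha<1$, and let $q\le1-\varepsilon$. Then $\mu\to0$, so w.h.p. the construction applies.

The number of zero columns is binomial with mean of order $n^{1-\alpha}$. By the estimate in Appendix B, the expected number with a low twin is smaller by a factor of at most $n^{-0.35}$. Hence w.h.p. there is an entry, and likewise an exit. Surjectivity of $dQ$ then shows that the generic rank exceeds $|Z|$.

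On the other hand, disjoint cycles miss every vertex with a zero line and at least one vertex of every cherry. By (P1), this gives $v(G)=|Z|$. By (2.1), the diagonalizable realizations have measure zero, although every signing has one.

### 4.3. Analysis of sparse graphs

Let $np<0.4\log n$, so that $q\le1-\varepsilon$. Considering $np\le1$ and $np>1$ separately gives
$$\mu\ge\varepsilon^2\min\{e^{-2}n^2p,\ n^{0.2}\}.$$
If $n^2p\to\infty$, Lemma 4.2 shows that all three statements of Theorem 4.1 fail w.h.p.

If $n^2p=O(1)$, the probability that two non-loop edges share a vertex is $O(n^3p^2)=o(1)$. Suppose that no two do, and that there is no dead end. Every non-loop edge then has a self-loop at one of its ends at least. For any signing, its triangular $2\times2$ block can be given distinct diagonal entries. The resulting matrix is diagonalizable.

For the last assertion of Theorem 4.1, substitution gives $2\mu\to(1-q)^2e^{-c}$. This completes the proof. ∎

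Table 1 summarizes the limit law.

**Table 1.** Probability that every signing allows diagonalizability, for fixed $q<1$ and $n^2p\to\infty$.

| Limit of $2np-\log n-\log\log n$ | Limiting probability |
|---|---|
| $+\infty$ | $1$ |
| $c\in\mathbb R$ | $\exp(-(1-q)^2e^{-c})$ |
| $-\infty$ | $0$ |

## 5. Implications for structured systems

Dead ends can be detected in linear time. Under the assumptions of Theorem 4.1, this test decides w.h.p. whether a network can be decoupled into scalar modes by weight design. It applies equally to positive systems and to any prescribed arrangement of activating and inhibiting links.

The worst case is very different. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP. Deciding whether an integer polynomial of degree four has a real zero is $\exists\mathbb R$-complete [11].

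**Theorem 5.1.** *Deciding whether a sign pattern allows diagonalizability is $\exists\mathbb R$-complete, even for strongly connected digraphs with all signs positive. The same holds for deciding whether some signing of a strongly connected digraph allows diagonalizability.*

*Proof.* A diagonalizable matrix satisfies $A=A^2X$ for some real $X$. Conversely, this equation implies that $A$ has exactly $r=\operatorname{rank}A$ nonzero eigenvalues. Their product is the sum of the principal minors of order $r$, so Lemma 2.2 applies. Both problems therefore belong to $\exists\mathbb R$.

For hardness, take an integer polynomial $f$ of degree four. We construct a strongly connected digraph with two properties. If $f$ has a real zero, the positive signing allows diagonalizability. If any signing allows diagonalizability, $f$ has a real zero.

*Equations.* Replace each variable of $f$ by a difference of two variables. In $f=0$, move the negative terms to the other side and add $1$ to both sides. Evaluate the two sides by additions and multiplications, building coefficients from their binary expansions. Express a sum $x+x'$ as $x(1+y)$, where $xy=x'$.

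This gives a system of polynomial size, consisting of $x_0=1$ and equations of the forms
$$x_ix_j=x_k,\qquad 1+x_j=x_k.\tag{5.1}$$
A real zero of $f$ gives a positive solution, and any real solution gives a real zero of $f$.

*Points and forms.* We encode (5.1) by two families of unknown vectors in $\mathbb R^3$, called points and forms. Each has a prescribed support, which is full unless stated otherwise. Certain point–form pairs are required to be orthogonal. Each form also has *intended signs*.

Write $P_{ab}=P_b/P_a$ for a point $P$. To impose $P_{ab}=P'_{ab}$, introduce a form with support $\{a,b\}$ and intended signs $(+,-)$, orthogonal to both points. Introduce a reference point. After rescaling the coordinates, we may assume that it is $(1,1,1)$, so we can also impose $P_{ab}=1$.

For each variable $x$, introduce points $X,X'$ with
$$X_{23}=1,\qquad X'_{12}=1,\qquad X'_{13}=X_{13}.$$
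The common value $X_{12}=X_{13}=X'_{23}$ represents $x$. We can now impose $P_{ab}=x$ for any $a<b$, and also $x_0=1$. The equation $x_ix_j=x_k$ is encoded by a point with $P_{12}=x_i$, $P_{23}=x_j$ and $P_{13}=x_k$.

Next introduce points with supports $\{1,3\}$ and $\{2,3\}$, each with ratio $1$. Let $\phi^*$ be a form orthogonal to both, with intended signs $(+,+,-)$. It must be proportional to $(1,1,-1)$. The equation $1+x_j=x_k$ is encoded by a point orthogonal to $\phi^*$ with $P_{12}=x_j$ and $P_{13}=x_k$.

Any real vectors with the prescribed supports and orthogonalities give a solution of (5.1). A positive solution gives such vectors with nonnegative points and with the intended signs on the forms.

*The digraph.* Take a vertex $u_P$ for each point and a vertex $w_\phi$ for each form, all without self-loops. Take three vertices $r_1,r_2,r_3$ with self-loops. Add the following.

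- An edge $u_P\to r_a$ for each $a$ in the support of $P$.
- An edge $r_a\to w_\phi$ for each $a$ in the support of $\phi$. If the intended sign is negative, subdivide it by a new vertex with a self-loop.
- For each pair $(P,\phi)$ not required to be orthogonal, an edge $u_P\to w_\phi$, and a path from $u_P$ to $w_\phi$ through one new vertex with a self-loop.
- A cycle $o\to o'\to o''\to o$ on three new vertices, and all edges $o\to u_P$ and $w_\phi\to o$.

The resulting digraph $G$ is strongly connected. Let $L$ be its set of vertices with self-loops. Every non-loop cycle passes through $o$ and has exactly three vertices outside $L$. Hence $v(G)=|L|+3$.

In any realization $A$, the block on $L$ is triangular up to reordering, and invertible. Its Schur complement consists of four blocks on disjoint rows and columns. Three have rank one: row $o$, row $o'$ and column $o$. The fourth, $Q$, is indexed by points and forms. Thus
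$$\operatorname{rank}A=|L|+3+\operatorname{rank}Q.\tag{5.2}$$

The entry $Q_{P\phi}$ is a sum over paths from $u_P$ to $w_\phi$ with interior in $L$. Each path contributes the product of its edge weights, times $-1/A_{rr}$ for each interior vertex $r$. Put $P_a=A_{u_Pr_a}/A_{r_ar_a}$, and let $\phi_a$ be the contribution of the path from $r_a$ to $w_\phi$. Then $Q_{P\phi}=-\langle P,\phi\rangle$ for pairs required to be orthogonal. For every other pair there are two additional terms, whose sum can be given any real value using positive weights.

If $A$ is diagonalizable, then $Q=0$ by (2.1) and (5.2), so $f$ has a real zero. Conversely, a real zero gives positive weights with $Q=0$. The principal submatrix on $L\cup\{o,o',o''\}$ is nonsingular, and Lemma 2.2 completes the proof. ∎

A rational diagonalizable realization in this construction would give a rational zero of $f$. Taking $f=t^4-2$ therefore yields a strongly connected digraph that is diagonalizable for suitable positive weights, but for no choice of nonzero rational weights.

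## 6. Conclusions

Allowing diagonalizability is $\exists\mathbb R$-complete in general. For the random digraphs of Theorem 4.1, it is decided w.h.p. by a local condition that ignores the signs. For fixed $q<1$, the final transition occurs at $np\sim\frac12\log n$. Between this density and $np\sim\log n$, Jordan blocks are present for almost all weights but can be removed by a suitable choice of weights.

Theorem 4.1 does not cover $q\to1$ with $np<0.4\log n$. Other obstructions, such as the three-vertex example of Section 2, may matter in that range. Determining the limit law there remains open.

## Appendix A. Proof of Lemma 4.2

There are $2n(n-1)$ candidate dead ends. Each prescribes two lines completely and occurs with probability
$$p(1-q)^2(1-p)^{2n-3}=(1+o(1))\,\mu/n^2.$$

Let $X$ count the dead ends formed by rows, so that $\mathbb EX=(1+o(1))\mu$. Candidates on disjoint rows are independent. Two distinct candidates that share a row are compatible only if they share their zero row. Hence
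$$\operatorname{Var}X\le\big(1+np(1-p)^{n-2}\big)\mathbb EX=O(\mathbb EX).$$
Chebyshev's inequality proves the first assertion.

For the second, fix $r$ and consider ordered $r$-tuples of distinct, compatible candidates. Divide each tuple into clusters connected through shared vertices of $G$. The conditions imposed by different clusters overlap in $O(1)$ non-loop positions, all required to be empty. The probability of the tuple is therefore $1+O(p)$ times the product of the probabilities of its clusters.

A cluster with at least two candidates prescribes at least three lines. If it has $j$ vertices, it requires at least $j-1$ edges. The expected number of such clusters is
$$O(n^jp^{j-1}e^{-3np})\le n^{-0.2+o(1)}.$$
Only vertex-disjoint tuples thus contribute in the limit. The $r$th factorial moment tends to $(2\mu_0)^r$, which proves Poisson convergence. ∎

## Appendix B. Proof of Lemma 4.4

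Fix a set $J$ of $j\le100$ vertices. For a line of $J$, the number of its edges in $G_0$ to lines outside $J$ is binomial with mean $\nu\ge(0.4-o(1))\log n$. The probability that this number is less than $2d$ is at most
$$e^{-\nu}\left(\frac{e\nu}{2d}\right)^{2d}\le n^{-0.35}$$
for large $n$. These events are independent for different lines of $J$, and independent of all edges inside $J$.

Consider weakly connected subgraphs of $G$ with $j$ vertices, $m$ non-loop edges and $s$ specified low lines. Their expected number is therefore
$$O(n^jp^mn^{-0.35s}).\tag{B.1}$$

A violation of (P1) is witnessed by a connected subgraph on at most $100$ lines. Identifying twins gives a subgraph counted by (B.1), with $(m,s)=(j-1,3)$ or $(j,1)$. In the second case, the non-twin edges of the cycle become a closed trail, with antiparallel edges counted separately. Both expectations tend to zero. This proves (P1).

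The expected number of low lines is $O(n^{0.65})$. By (B.1) with $(m,s)=(j-1,2)$, the expected number of cherries is at most $n^{0.3+o(1)}$. The expected number of lines of degree zero is
$$2n(1-q)(1-p)^{n-1}=O\big(\sqrt{\mu/p}\big)=O\big(\sqrt{n/\log n}\big).$$
Markov's inequality gives (P2).

For (P3), put $\theta=10^{-3}/(4e)$. The probability that some $s\le\theta n$ rows and $s$ columns span at least $ds$ edges of $G_0$ is at most
$$\sum_{1\le s\le\theta n}\left[\Big(\frac{en}{s}\Big)^2\Big(\frac{esp}{d}\Big)^d\right]^s\le\sum_{s\ge1}\big[(e/\theta)^22^{-d}\big]^s=o(1).$$
The probability that some set of more than $\theta n$ rows has no edge to some set of more than $\theta n$ columns is at most $4^n(1-p_0)^{\theta^2n^2-n}=o(1)$.

Suppose that neither event occurs, and that a subgraph as in (P3) has no perfect matching. By Hall's theorem, it has a set $X$ of rows with fewer than $|X|$ neighbors. Let $Y$ be the set of its columns with no neighbor in $X$. Since the subgraph has equally many rows and columns, $Y$ has fewer than $|Y|$ neighbors. The minimum degree condition and the first estimate force $|X|,|Y|>\theta n$. There is no edge between $X$ and $Y$, contradicting the second estimate. ∎
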